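# On the possible cone spectra of symmetric tensors and an exact Morse–Sard theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric data, the spectrum of the *tensor generalized eigenvalue complementarity problem* (TGEiCP) is finite on a polyhedral cone, but it can be uncountable on a general convex cone. In this paper, we determine exactly which sets occur. A nonempty compact set $E\subset\mathbb R$ is a cone spectrum of symmetric tensors of order $m\ge2$ and dimension $n\ge3$ if and only if the sums $\sum_I|I|^{1/2}\mu(I)^{1-1/(n-2)}$, over dyadic intervals of length at most one, stay bounded as $\mu$ ranges over the probability measures on $E$. For cones of class $C^k$, the exponent $1/2$ becomes $1/k$. The main step is an exact form of the Morse–Sard theorem: for all $d\ge1$ and $k\ge2$, we characterize the sets of critical values of $C^k$ functions on a closed $d$-dimensional manifold. Examples show that the classical gap condition is not sufficient, and that the growth of covering numbers does not decide the question.

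## 1 Introduction

Eigenvalue problems with a cone constraint arise in the stability analysis of systems with unilateral contact and in the study of copositivity. Since the work of Seeger [15] and of Seeger and Torki [16], a basic aim of the theory has been to understand how large the set of constrained eigenvalues can be.

Ling, He and Qi [10] extended the problem from matrices to tensors. For a real $m$-th order $n$-dimensional tensor $\mathcal A=(a_{i_1\cdots i_m})$ and $x\in\mathbb R^n$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=\langle x,\mathcal Ax^{m-1}\rangle .$$
Given two such tensors and a closed convex cone $K$ with dual cone $K^*$, TGEiCP asks for $\lambda\in\mathbb R$ and $x\ne0$ such that
$$K\ni x\ \perp\ \lambda\mathcal Bx^{m-1}-\mathcal Ax^{m-1}\in K^*. \tag{1.1}$$
The set of these $\lambda$ is the *$K$-spectrum* $\sigma_K(\mathcal A,\mathcal B)$. Throughout, $m\ge2$, $n\ge3$, and both tensors are symmetric. We call $K$ *admissible* if it is nonzero, closed, convex and pointed, and $\mathcal Bx^m>0$ on $K\setminus\{0\}$. We say that $K$ is *of class $C^k$* if it has interior points and $\partial K\setminus\{0\}$ is a $C^k$ hypersurface.

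Most known results concern finite spectra. Bounds for the number of eigenvalues on the nonnegative orthant are given in [10] and [5]. For symmetric matrices, Nishijima [12] recently proved finiteness on every cone definable in an o-minimal structure. For general cones, Ling, He and Qi point to an example of Iusem and Seeger [8], in which a symmetric matrix has a Cantor-like spectrum. This leaves open what replaces the counting bounds, that is, which sets can be cone spectra. The answer involves the following quantity.

**Definition 1.1.** Let $d\ge1$ and $k\ge2$ be integers, and let $E\subset\mathbb R$ be nonempty and bounded. Put
$$\Gamma_{d,k}(E):=\sup_{\mu}\ \sum_{I}|I|^{1/k}\mu(I)^{1-1/d}. \tag{1.2}$$
Here $I$ runs over the half-open dyadic intervals of length at most one, $\mu$ runs over the finitely supported probability measures on $E$, and $0^0:=0$.

Allowing all Borel probability measures gives the same value, since a partial sum of (1.2) depends on only finitely many masses. Functionals of this shape are familiar from the theory of majorizing measures [18].

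This paper has two main contributions. The first is that the cone spectra in dimension $n$ are exactly the nonempty compact sets with $\Gamma_{n-2,2}(E)<\infty$. For cones of class $C^k$, they are exactly those with $\Gamma_{n-2,k}(E)<\infty$. In particular, every nonempty compact set occurs when $n\ge5$. Dimension four is more delicate: the countable set $\{0\}\cup\{(\log i)^{-p}:i\ge2\}$ occurs there if and only if $p>2$.

The second contribution, on which the first rests, is that $\Gamma_{d,k}(E)<\infty$ characterizes the sets of critical values of $C^k$ functions on a closed $d$-dimensional manifold. By Morse's theorem [11], such a set has measure zero if $k\ge d$. Bates [1] showed that class $C^{d-1,1}$ is enough for this, and examples going back to Whitney [19] show that it fails for $k<d$. Yomdin [20, 21] proved that the upper box dimension is at most $d/k$, and that this exponent is sharp.

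The closest earlier work is that of Bates and Norton [2], which uses the sum $\sum_G|G|^{d/k}$ over the gaps $G$ of $E$. Its finiteness is necessary, and for $d=1$ it gives, together with measure zero, a complete characterization. Thus the cases $d=1$ and $d>k$ of our criterion are essentially known. To the best of our knowledge, no necessary and sufficient condition was known for $2\le d\le k$, even for $C^2$ functions of two variables. Related dimension thresholds appear for double normals of convex bodies [9] and for distance functions [6, 7, 14].

The paper is organized as follows. Section 2 translates between cone spectra and critical values. Section 3 constructs a function with prescribed critical values when (1.2) is finite, and Section 4 proves that finiteness is necessary. The main theorems and some examples are in Section 5. Section 6 contains concluding remarks.

**Notation.** For $j\ge0$, let $\mathscr D_j=\{[i2^{-j},(i+1)2^{-j}):i\in\mathbb Z\}$ be the dyadic intervals of *level* $j$, and let $\mathscr D=\bigcup_j\mathscr D_j$. The number of intervals of level $j$ that meet $E$ is $N_j(E)$. We abbreviate
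$$\theta=1-1/d,\qquad r_j=2^{-j/k},\qquad r_I=|I|^{1/k}.$$
The function $t\mapsto t^\theta$ is subadditive, and Hölder's inequality gives
$$\sum_l\tau_l\,p_l^\theta\le\Big(\sum_l\tau_l^d\Big)^{1/d}\Big(\sum_lp_l\Big)^\theta\qquad(\tau_l,p_l\ge0). \tag{1.3}$$
Both facts also hold for $d=1$. A *gap* of a compact set is a bounded component of its complement. The set of critical values of $g$ is $\mathrm{CV}(g)$. A function is of class $C^{k-1,1}$ if it is $C^{k-1}$ and its derivatives of order $k-1$ are locally Lipschitz. Closed Euclidean balls are written $\mathbb B(u,r)$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2 Reformulation of TGEiCP as a critical value problem

In this section, we show that cone spectra in $\mathbb R^n$ behave like sets of critical values in $\mathbb R^{n-2}$.

An admissible cone $K$ has a compact convex basis $S=K\cap H$, where $H$ is an affine hyperplane not containing the origin. Let $F(x)=\mathcal Ax^m/\mathcal Bx^m$ be the Rayleigh quotient. Call $x\in S$ *stationary* if
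$$\langle\nabla F(x),x'-x\rangle\le0\quad\text{for all }x'\in S. \tag{2.1}$$
This condition depends only on the restriction of $F$ to $H$. The following lemma is standard; compare [10, Section 3].

**Lemma 2.1.** *The spectrum $\sigma_K(\mathcal A,\mathcal B)$ is the set of values of $F$ at the stationary points of $S$. In particular, it is nonempty and compact.*

*Proof.* By homogeneity, we may take $x\in S$ in (1.1). The orthogonality condition means that $\lambda=F(x)$. By symmetry of the tensors,
$$F(x)\mathcal Bx^{m-1}-\mathcal Ax^{m-1}=-\frac{\mathcal Bx^m}{m}\nabla F(x).$$
Since $\langle\nabla F(x),x\rangle=0$, this vector lies in $K^*$ exactly when (2.1) holds. The stationary points form a closed subset of $S$ that contains the maximizers of $F$. ∎

We call a set $E$ *$(d,k)$-critical* if $E\subseteq f(Z)$, where $f$ is of class $C^{k-1,1}$ on an open subset of $\mathbb R^d$ and $Z$ is a compact set of critical points of $f$. A finite union of such sets is again $(d,k)$-critical, because the domains can be made bounded and translated apart. In particular, finite sets are $(d,k)$-critical.

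The next proof uses a quadratic inequality of the kind that Ferry [6] used for distance functions.

**Proposition 2.1.** *If $K$ is admissible, then $\sigma_K(\mathcal A,\mathcal B)$ is $(n-2,2)$-critical. If $K$ is also of class $C^k$, then the spectrum is $(n-2,k)$-critical.*

*Proof.* Interiors and boundaries are taken in $H$. Interior stationary points are critical points of the rational function $F|_H$. A rational function has finitely many critical values, by the semialgebraic Sard theorem [3, Chapter 9]. It remains to consider the compact set $X$ of stationary points in $\partial S$.

If $K$ is of class $C^k$, then $\partial S$ is a compact $C^k$ manifold of dimension $n-2$, and the points of $X$ are critical for $F|_{\partial S}$. Covering $X$ by finitely many compact pieces of charts proves the second assertion.

For a general cone, Taylor's formula and (2.1) give $F(x')-F(x)\le C\|x'-x\|^2$ for $x\in X$ and $x'\in S$. Hence
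$$|F(x')-F(x)|\le C\|x'-x\|^2\qquad(x,x'\in X).$$
Take a cube in $H$ containing $S$ in its interior, and let $\Pi$ be the metric projection onto $S$. By following an outer normal ray, we see that each point of $\partial S$ is the projection of a point on some facet $Q$ of the cube.

Identify $Q$ with a cube in $\mathbb R^{n-2}$, and put $Z=Q\cap\Pi^{-1}(X)$. Since $\Pi$ is nonexpansive, $f_0=F\circ\Pi$ satisfies $|f_0(u)-f_0(v)|\le C\|u-v\|^2$ on the compact set $Z$. By Whitney's extension theorem [17, Chapter VI], any such $f_0$ extends to a $C^{1,1}$ function on $\mathbb R^{n-2}$ whose gradient vanishes on $Z$. Taking the union over the facets completes the proof. ∎

For the converse, we must close up a piece of boundary into a smooth convex body without creating further eigenvalues.

**Proposition 2.2.** *Let $k\ge2$, and suppose that $\mathcal Bx^m>0$ for some $x$. Let $g\in C^k(\mathbb R^{n-2})$ be constant outside a ball. Then there are a symmetric tensor $\mathcal A$ and an admissible cone $K$ of class $C^k$ with $\sigma_K(\mathcal A,\mathcal B)=\mathrm{CV}(g)$.*

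*Proof.* Choose orthonormal coordinates $x=(z,x_n)$, with $z=(u,y)\in\mathbb R^{n-2}\times\mathbb R$, such that $\mathcal Bx^m>0$ at $(0,1)$. Identify $H=\{x_n=1\}$ with the space of the variable $z$. Let $\mathcal A_0$ be the symmetric tensor with
$$\mathcal A_0x^m=x_n^{m-2}(\|z\|^2+yx_n).$$
On $H$, the Rayleigh quotient of $(\mathcal A_0,\mathcal B)$ is $F=a/b$, where $a(z)=\|z\|^2+y$ and $b$ is a polynomial with $b(0)>0$.

Fix a closed ball $V$ about $0$ on which $b>0$ and $\partial_yF>0$. Take $M\ge1$ with $\|\nabla b\|\le Mb$ on $V$. Then choose $0<\eta\le1/(50M^2)$ with $\mathbb B(0,2\sqrt\eta)\subseteq V$.

Let $t_*$ be the value of $g$ near infinity. After a dilation of the variable, $g_0=g-t_*$ has compact support in $\{\|u\|^2<\eta/4\}$. Choose smooth functions $\kappa$ and $\chi$ on $\mathbb R$ as follows:

- $\kappa$ is convex, vanishes on $[-\eta,\infty)$, is positive elsewhere, and satisfies $\kappa(-3\eta)>3\eta$;
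- $\chi$ has compact support in $(-\eta,\eta)$ and equals $1$ on $[-\eta/2,\eta/2]$.

For a sufficiently small $\varepsilon>0$, define
$$\Phi(z)=a(z)+\kappa(y)-\varepsilon g_0(u)\chi(y)b(z),\qquad S=\{\Phi\le0\}.$$
The last term of $\Phi$ has compact support, so $\Phi$ is strongly convex. Also $\Phi(0,-\eta)<0$. Hence $S$ is a compact convex body with $C^k$ boundary $\{\Phi=0\}$.

At a point of $S$ where the last term vanishes, we have $y+\kappa(y)\le-\|z\|^2$. This gives $-3\eta<y\le0$ and $\|z\|^2\le3\eta$. At any other point of $S$, we have $\|z\|^2\le\eta/4+\eta^2$. Thus $S\subseteq V$, and the cone $K$ generated by $S$ is admissible and of class $C^k$.

Since $\nabla F\neq0$ on $S$, a point $z$ is stationary exactly when
$$\Phi(z)=0\quad\text{and}\quad b(z)\nabla F(z)=c\nabla\Phi(z)\ \text{ for some }c>0. \tag{2.2}$$

We first show that (2.2) has no solution with $y<-\eta$. At such a solution, $a(z)=-\kappa(y)$, so $\kappa(y)\le3\eta$. Put $p=-\kappa'(y)>0$. Convexity gives
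$$\kappa(y)\le p(-\eta-y)\le2\eta p. \tag{2.3}$$
Since $b\nabla F=\nabla a-a\nabla b/b$, condition (2.2) reads
$$(2u,\,1+2y)+\xi=c\,(2u,\,1+2y-p),\qquad\|\xi\|\le M\kappa(y).$$
The last coordinate on the left is at least $1/2$. Therefore $p<1$ and $c\ge1/2$. The same coordinate and (2.3) give
$$(c-1)(1+2y)\ge cp-2M\eta p\ge p/4,$$
so $c-1\ge p/4$. The remaining coordinates give $2(c-1)\|u\|\le2M\eta p$, whence $\|u\|\le4M\eta$. On the other hand, (2.3) and $p<1$ imply
$$\|u\|^2=-y-\kappa(y)-y^2\ge\eta-9\eta^2.$$
Thus $\eta\le25M^2\eta^2$, contrary to the choice of $\eta$.

Now let $\Phi(z)=0$ and $y\ge-\eta$, so that $\kappa(y)=\kappa'(y)=0$. If $\|u\|^2\le\eta/4$, then $|y|(1+y)\le\eta/4+O(\varepsilon)$, so $|y|<\eta/2$ and $\chi=1$ near $y$. Otherwise $g_0=0$ near $u$. In both cases, $\Phi-\kappa=b\,(F-\varepsilon g_0)$ near $z$. Consequently,
$$F(z)=\varepsilon g_0(u),\qquad\nabla\Phi(z)=b(z)\big(\nabla F(z)-\varepsilon(\nabla g_0(u),0)\big).$$
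As $\partial_yF>0$, condition (2.2) holds exactly when $\nabla g_0(u)=0$. Moreover, every $u$ with $\|u\|^2\le\eta/4$ belongs to such a boundary point, because $\Phi(u,-\eta/2)<0<\Phi(u,\eta/2)$.

By Lemma 2.1, $\sigma_K(\mathcal A_0,\mathcal B)=\varepsilon\,\mathrm{CV}(g_0)$. The tensor $\mathcal A=\varepsilon^{-1}\mathcal A_0+t_*\mathcal B$ has the required spectrum. ∎

## 3 Existence of functions with prescribed critical values

This section proves that finiteness of (1.2) is sufficient. We begin with the tails
$$\gamma_N(E):=\sup_\mu\sum_{j\ge N}\ \sum_{I\in\mathscr D_j}r_j\,\mu(I)^\theta .$$

**Lemma 3.1.** *If $\Gamma_{d,k}(E)<\infty$, then $\gamma_N(E)\to0$ as $N\to\infty$.*

*Proof.* The tails are nonincreasing. Suppose that all of them exceed some $c>0$. Then there are measures $\mu_1,\mu_2,\ldots$ and disjoint finite sets of levels $L_1,L_2,\ldots$ such that the levels in $L_l$ contribute more than $c$ to the sum for $\mu_l$. Testing (1.2) with $(\mu_1+\cdots+\mu_q)/q$ gives
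$$\Gamma_{d,k}(E)\ge q\cdot q^{-\theta}c=cq^{1/d}$$
for every $q$, a contradiction. ∎

Constructions from nested boxes go back to Whitney [19]. Here the volumes of the boxes are read off from (1.2), and the boxes may be arbitrarily thin. This avoids losing a constant factor at each level.

**Theorem 3.1.** *Let $E$ be nonempty and compact, with $\Gamma_{d,k}(E)<\infty$. Then there is $g\in C^k(\mathbb R^d)$, constant outside a ball, such that $\mathrm{CV}(g)=E$.*

*Proof.* *Step 1: widths.* By Lemma 3.1, choose $j_1<j_2<\cdots$ with $\gamma_{j_l}(E)\le2^{-l}$. Put
$$w_j=1+\#\{l:j_l\le j\},\qquad s_j=\sum_{i\ge j}w_ir_i .$$
Then $w_j\to\infty$. Since $w_{j+i}\le(1+i)w_j$, we also have $s_j\le Cw_jr_j$. Write $s_I=s_j$ for $I\in\mathscr D_j$. For every measure $\mu$ in (1.2),
$$\sum_Is_I\mu(I)^\theta\le C\Big(\Gamma_{d,k}(E)+\sum_l\gamma_{j_l}(E)\Big)<\infty. \tag{3.1}$$

*Step 2: volumes.* Let $T$ be the set of intervals in $\mathscr D$ that meet $E$. Each $I\in T$ has one or two children in $T$. Define
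$$R_I=\sup_\mu\sum_{J\subseteq I}3s_J\,\mu(J)^\theta,$$
where $\mu$ runs over the finitely supported probability measures on $E\cap I$. By (3.1), $0<R_I<\infty$.

Mix almost optimal measures for the children $J$ of $I$, with weights proportional to $R_J^d$. This gives $R_I\ge3s_I+(\sum_JR_J^d)^{1/d}$. Therefore
$$\sum_{J\text{ child of }I}R_J^d\le(R_I-3s_I)^d\le R_I^d-3s_IR_I^{d-1}. \tag{3.2}$$

*Step 3: boxes.* Distances in this step are measured in the maximum norm. We assign to each $I\in T$ a closed axis-parallel box $P_I$ of volume $R_I^d$. For the finitely many intervals of level $0$, take cubes at mutual distances at least $3s_0$.

Suppose that $P_I$ has been chosen. Its longest side has length at least $R_I$, so the cross-section orthogonal to that side has measure at most $R_I^{d-1}$. For the children of $I$, cut slabs of the required volumes from opposite ends of this side. By (3.2), the slabs fit, and if there are two, they are at distance at least $3s_I$. By induction, distinct boxes of level $j$ are at distance at least $3s_j$.

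Let $P_I(s)$ be the closed $s$-neighbourhood of $P_I$. For $I$ of level $j$, define the open collar
$$U_I=\operatorname{int}P_I(s_j)\setminus P_I(s_{j+1}).$$
If $I\cap J=\emptyset$, then $P_I(s_I)\cap P_J(s_J)=\emptyset$. If $J\subsetneq I$, then $P_J(s_J)\subseteq P_I(s_{j+1})$. Hence all the collars are pairwise disjoint.

*Step 4: the function.* Fix a smooth $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $\zeta'<0$ on $(0,1)$. For $I$ of level $j$, write $P_I(s_{j+1})=\prod_i[a_i,b_i]$ and set
$$\varphi_I(u)=\prod_{i=1}^d\zeta\Big(\frac{\operatorname{dist}(u_i,[a_i,b_i])}{w_jr_j}\Big).$$
This smooth function equals $1$ on $P_I(s_{j+1})$ and vanishes outside $\operatorname{int}P_I(s_j)$. On $U_I$, it takes values in $(0,1)$ and has nonzero gradient. Off $U_I$, all its derivatives of positive order vanish.

Choose $t_*\in E$ and points $t_I\in E\cap I$. Let $t_I'$ be the point chosen for the parent of $I$, with $t_I'=t_*$ at level $0$. Define
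$$g=t_*+\sum_{j\ge0}g_j,\qquad g_j=\sum_{I\in T\cap\mathscr D_j}(t_I-t_I')\varphi_I .$$
The terms of $g_j$ have disjoint supports, and $|t_I-t_I'|\le Cr_j^k$. Thus
$$\|D^ig_j\|_\infty\le Cw_j^{-i}r_j^{k-i}\qquad(0\le i\le k).$$
For $i<k$, these bounds are summable. For $i=k$, they tend to zero, and at each point at most one $D^kg_j$ is nonzero. So the differentiated series converge uniformly for all $i\le k$, and $g\in C^k$. Clearly $g=t_*$ outside a ball.

*Step 5: critical values.* On $U_I$, we have $g=t_I'+(t_I-t_I')\varphi_I$. So either $g$ has no critical point in $U_I$, or it equals $t_I\in E$ there.

A point $u$ in no collar is critical, and every $\varphi_I(u)$ is $0$ or $1$. The intervals with $\varphi_I(u)=1$ form an initial segment of a branch of $T$, so the series telescopes. Hence $g(u)$ is $t_*$, some $t_I$, or a limit of such points. Therefore $\mathrm{CV}(g)\subseteq E$.

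Conversely, for $t\in E$, take $u\in\bigcap_{I\ni t}P_I$. Then $\varphi_I(u)=1$ if $t\in I$, and $\varphi_I(u)=0$ otherwise. So $u$ lies in no collar, and $g(u)=t$. ∎

## 4 Bounds for sets of critical values

In this section, we prove that every nonempty $(d,k)$-critical set has finite $\Gamma_{d,k}$. The classical estimates count the volume needed to produce separated critical values at one scale. We also count the volume needed to enclose everything that happens at finer scales. The tool is the isoperimetric inequality, in the Gagliardo–Nirenberg form [4, Section 4.5]:
$$\|\varphi\|_{L^{d/(d-1)}}\le C\|\nabla\varphi\|_{L^1} \tag{4.1}$$
for compactly supported Lipschitz functions on $\mathbb R^d$. For $d=1$, the left side is the supremum norm and the inequality is elementary.

**Lemma 4.1.** *Let $\rho:\mathbb R^d\to[0,\infty)$ be $1$-Lipschitz, with bounded sublevel sets. Let $f\in C^1(\mathbb R^d)$ satisfy $\|\nabla f\|\le L\rho^{k-1}$. Call $I\in\mathscr D$ flat if there is a point $u$ with $\rho(u)\le r_I$ and $f(u)\in I$. Then*
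$$\sum_{I\text{ flat}}r_I\,\mu(I)^\theta\le C$$
*for every probability measure $\mu$ on $\mathbb R$, with $C$ independent of $\mu$.*

*Proof.* Let $3I$ and $5I$ be the half-open intervals concentric with $I$ and three and five times as long. Put
$$W_I=\{\rho\le2r_I,\ f\in3I\},\qquad W_I'=\{\rho\le3r_I,\ f\in5I\},\qquad v_I=\operatorname{vol}W_I .$$
Note that $W_I\subseteq W_J$ whenever $I\subseteq J$. Define $\beta_I=r_Iv_I^\theta$ if $I$ is flat, and $\beta_I=0$ otherwise.

*Step 1: two bounds for $\beta_I$.* Let $I$ be flat, and let $u$ be as in the definition. For $0<c\le1$, on $\mathbb B(u,cr_I)$ we have $\rho\le2r_I$ and $|f-f(u)|\le2^{k-1}Lc|I|$. For a small fixed $c$, this ball therefore lies in $W_I$. Hence $v_I>0$ and $r_I\le Cv_I^{1/d}$, so
$$\beta_I\le Cv_I. \tag{4.2}$$

Next, consider the compactly supported Lipschitz function
$$\varphi=\min\{1,(3-\rho/r_I)^+\}\cdot\big(1-\operatorname{dist}(f,3I)/|I|\big)^+ .$$
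It equals $1$ on $W_I$ and vanishes off $W_I'$. In particular, $\nabla\varphi=0$ almost everywhere off $W_I'$.

The gradient of the first factor has norm at most $1/r_I$, and it vanishes where $\rho<2r_I$. The gradient of the second factor has norm at most $L\rho^{k-1}/r_I^k$. Since $k\ge2$, it follows that $\|\nabla\varphi\|\le C\rho/r_I^2$ almost everywhere on $W_I'$. By (4.1),
$$\beta_I\le C\int_{W_I'}\frac{\rho(u)}{r_I}\,du. \tag{4.3}$$

*Step 2: summation over all finer scales.* A point $u$ lies in at most five sets $W_I'$ of each level, and only for levels with $r_j\ge\rho(u)/3$. Summing a geometric series gives
$$\sum_{I:\,u\in W_I'}\frac{\rho(u)}{r_I}\le C. \tag{4.4}$$
If $\rho(u)=0$, the sum is zero.

Fix $J\in\mathscr D$. If $I\subseteq J$ and $|I|\le2^{-k}|J|$, then $3r_I\le2r_J$ and $5I\subseteq3J$, so $W_I'\subseteq W_J$. By (4.3) and (4.4), the sum of $\beta_I$ over these intervals is at most $Cv_J$. There are fewer than $2^k$ other dyadic subintervals of $J$, and (4.2) applies to each of them. Hence
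$$\sum_{I\subseteq J}\beta_I\le Cv_J. \tag{4.5}$$
Since $\sum_{J\in\mathscr D_0}v_J=3\operatorname{vol}\{\rho\le2\}$, we obtain in particular
$$\sum_I\beta_I\le C. \tag{4.6}$$

*Step 3: comparison with $\mu$.* For flat $I$, put $h_I=\mu(I)/v_I$. Given $s>0$, consider the maximal intervals among the flat $J$ with $h_J>s$. They are disjoint, and each flat $I$ with $h_I>s$ lies in one of them. By (4.5),
$$\sum_{h_I>s}\beta_I\le C\sum_{J\text{ maximal}}v_J\le\frac Cs\sum_{J\text{ maximal}}\mu(J)\le\frac Cs .$$
Together with (4.6) and $\theta<1$, this yields
$$\sum_{I\text{ flat}}r_I\mu(I)^\theta=\sum_{I\text{ flat}}\beta_Ih_I^\theta\le C+C\sum_{l\ge0}2^{(l+1)\theta}2^{-l}\le C.$$
This proves the lemma. ∎

**Remark 4.1.** Step 3 is Kolmogorov's weak-type argument. Its use here is in the spirit of the sublinear Schur test of Quinn and Verbitsky [13].

For $k=2$, Lemma 4.1 is all that is needed, with $\rho$ the distance to the critical set. For $k\ge3$, we must also treat critical points at which some derivative of order less than $k$ is nonzero. We use two known facts.

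**(F1)** (Yomdin [20]; see also [21].) If $P$ is a polynomial of degree less than $k$ on $\mathbb R^d$, and $r,\delta>0$, then
$$P\big(\{v\in\mathbb B(u,r):\|\nabla P(v)\|\le\delta\}\big)$$
can be covered by $C(d,k)$ intervals of length $\delta r$.

**(F2)** If $h$ is $C^p$ on a compact interval, $p\ge1$, and $|h^{(p)}|\ge\alpha>0$, then $\{|h|\le\delta\}$ has measure at most $C(p)(\delta/\alpha)^{1/p}$.

To see (F2), suppose that this set has measure $\ell>0$. It then contains $p+1$ points at mutual distances at least $\ell/p$. The divided difference of $h$ at these points has modulus at least $\alpha/p!$ and at most $(p+1)\delta(p/\ell)^p$.

For the rest of the section, $f$ is a compactly supported $C^{k-1,1}$ function on $\mathbb R^d$, and $Z$ is a nonempty compact set of critical points of $f$. Constants may depend on $f$ and $Z$. Use the norms $\|D^if(u)\|=\max_{\|e\|=1}|\partial_e^if(u)|$, and define the bounded continuous function
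$$\tau(u)=\max_{1\le i\le k-1}\|D^if(u)\|^{1/(k-i)} .$$
Taylor's formula for $D^if$ at $u$ gives
$$\|D^if(v)\|\le C\big(\tau(u)+\|v-u\|\big)^{k-i}\qquad(1\le i\le k-1). \tag{4.7}$$

**Lemma 4.2.** *There are constants $0<c\le1/2$ and $C$ such that, whenever $z\in Z$ and $r_j\le\tau(z)$,*
$$N_j\Big(f\big(Z\cap\mathbb B(z,c\tau(z))\big)\Big)\le C\big(\tau(z)/r_j\big)^{d-1/k}.$$

*Proof.* Write $\tau=\tau(z)>0$ and $r=r_j$. Since $\nabla f(z)=0$, there are an index $2\le i\le k-1$ and a unit vector $e$ with $|\partial_e^if(z)|=\tau^{k-i}$.

On $\mathbb B(z,\tau)$, the function $\partial_e^if$ has Lipschitz constant at most $C\tau^{k-i-1}$. This follows from (4.7) if $i<k-1$, and from the smoothness assumption if $i=k-1$. For a small fixed $c$, we therefore have
$$|\partial_e^if|\ge\tfrac12\tau^{k-i}\quad\text{and}\quad\|D^2f\|\le C\tau^{k-2}\quad\text{on }\mathbb B(z,2c\tau).$$

Let $z_1,\ldots,z_q$ be a maximal $cr$-separated subset of $Z\cap\mathbb B(z,c\tau)$. The balls $\mathbb B(z_l,cr/2)$ have disjoint interiors and lie in $\mathbb B(z,2c\tau)$. On each of them, $|\partial_ef|\le C\tau^{k-2}r$.

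Apply (F2), with $p=i-1$, to $\partial_ef$ on each chord of $\mathbb B(z,2c\tau)$ parallel to $e$. The small balls meet such a chord in a set of length at most $C\tau(r/\tau)^{1/(i-1)}$. By Fubini's theorem and $r\le\tau$,
$$qr^d\le C\tau^d(r/\tau)^{1/k}.$$

The balls $\mathbb B(z_l,r)$ cover $Z\cap\mathbb B(z,c\tau)$. On $\mathbb B(z_l,r)$, the Taylor polynomial $P$ of degree $k-1$ at $z_l$ satisfies
$$|f-P|\le Cr^k,\qquad\|\nabla f-\nabla P\|\le Cr^{k-1}.$$
By (F1), the set $f(Z\cap\mathbb B(z_l,r))$ meets at most $C$ dyadic intervals of length $r^k=2^{-j}$. Multiplying by the bound for $q$ proves the lemma. ∎

**Theorem 4.1.** *Every nonempty $(d,k)$-critical set $E$ satisfies $\Gamma_{d,k}(E)<\infty$.*

*Proof.* After multiplying by a cutoff function, we may assume that $E\subseteq f(Z)$ with $f$ and $Z$ as above. Define
$$\rho(u)=\min_{z\in Z}\big(\tau(z)+\|u-z\|\big).$$
This function is $1$-Lipschitz, has bounded sublevel sets, and satisfies $\rho\le\tau$ on $Z$. By (4.7), $\|\nabla f\|\le C\rho^{k-1}$. So Lemma 4.1 bounds the contribution of the flat intervals to (1.2).

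To treat the other intervals, fix a finitely supported probability measure $\mu$ on $E$. Choose one preimage in $Z$ for each atom, and let $X$ be the set of chosen points with $\tau>0$.

Partition $X$ as follows. Among the points not yet assigned, pick $z_l$ with the largest value $\tau_l=\tau(z_l)$. Let $X_l$ consist of the unassigned points in $\mathbb B(z_l,c\tau_l)$, where $c$ is the constant of Lemma 4.2. Repeat until $X$ is exhausted. The balls $\mathbb B(z_l,c\tau_l/2)$ are disjoint and lie in a bounded set independent of $\mu$. Thus
$$\sum_l\tau_l^d\le C. \tag{4.8}$$

Let $\mu_l$ be the restriction of $\mu$ to $f(X_l)$, and let $p_l$ be its total mass. If $I$ is not flat, then every $z\in Z$ with $f(z)\in I$ satisfies $\tau(z)\ge\rho(z)>r_I$. Since $\tau\le\tau_l$ on $X_l$, it follows that
$$\mu(I)=\sum_{l:\,\tau_l>r_I}\mu_l(I).$$
Subadditivity, (1.3) and Lemma 4.2 now give
$$\begin{aligned}
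\sum_{I\text{ not flat}}r_I\mu(I)^\theta
&\le\sum_lp_l^\theta\sum_{j:\,r_j<\tau_l}r_j\,N_j(f(X_l))^{1/d}\\
&\le C\sum_lp_l^\theta\,\tau_l\sum_{j:\,r_j<\tau_l}(r_j/\tau_l)^{1/(kd)}
\ \le\ C\sum_l\tau_l\,p_l^\theta .
\end{aligned}$$
By (1.3), (4.8) and $\sum_lp_l\le1$, the last sum is bounded independently of $\mu$. ∎

## 5 Characterization of cone spectra and examples

We now combine the preceding results, and then evaluate the criterion on some concrete sets.

### 5.1 The main theorems

**Theorem 5.1.** *Let $d\ge1$ and $k\ge2$ be integers, and let $\mathcal M$ be a closed smooth $d$-dimensional manifold. For a nonempty compact set $E\subset\mathbb R$, the following are equivalent:*

1. *$\Gamma_{d,k}(E)<\infty$;*
2. *$E=\mathrm{CV}(g)$ for some $g\in C^k(\mathcal M)$;*
3. *$E$ is $(d,k)$-critical.*

*Proof.* If (1) holds, place the function of Theorem 3.1 in a chart and extend it by a constant. This gives (2). A finite cover by compact pieces of charts shows that (2) implies (3). Finally, (3) implies (1) by Theorem 4.1. ∎

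**Theorem 5.2.** *Let $m\ge2$, $n\ge3$ and $k\ge2$. Fix a symmetric $m$-th order $n$-dimensional tensor $\mathcal B$ with $\mathcal Bx^m>0$ for some $x$, for example the unit tensor. Let $E\subseteq\mathbb R$.*

1. *There are a symmetric tensor $\mathcal A$ and an admissible cone $K$ with $\sigma_K(\mathcal A,\mathcal B)=E$ if and only if $E$ is nonempty and compact and $\Gamma_{n-2,2}(E)<\infty$.*
2. *There are such $\mathcal A$ and $K$, with $K$ of class $C^k$, if and only if $E$ is nonempty and compact and $\Gamma_{n-2,k}(E)<\infty$.*

*Proof.* Necessity follows from Lemma 2.1, Proposition 2.1 and Theorem 4.1. Sufficiency follows from Theorem 3.1 and Proposition 2.2, with $k=2$ in part (1). ∎

**Remark 5.1.** The answer depends neither on $m$ nor on $\mathcal B$, and nonsmooth cones produce no more spectra than $C^2$ cones. The setting of [10] also permits $\mathcal Bx^m<0$ on $K\setminus\{0\}$. This gives the same sets, because $\sigma_K(\mathcal A,\mathcal B)=-\sigma_K(\mathcal A,-\mathcal B)$ and Theorem 5.1(3) is invariant under reflection. Symmetry cannot be dropped: in an example of Quittner, recalled in [12], a nonsymmetric matrix has an interval of eigenvalues on the Lorentz cone in $\mathbb R^3$.

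In the next corollary, "$E$ occurs" refers to cones of class $C^k$ in $\mathbb R^n$. The case $k=2$ also covers arbitrary admissible cones.

**Corollary 5.1.** *Let $E$ be nonempty and compact, and put $d=n-2$.*

1. *If $\sum_j2^{-j/k}N_j(E)^{1/d}<\infty$, then $E$ occurs. In particular, every $E$ occurs when $n\ge k+3$.*
2. *If $n=3$, then $E$ occurs if and only if it has measure zero and $\sum_G|G|^{1/k}<\infty$, where $G$ runs over its gaps.*
3. *Let $n=k+2$. If $E$ occurs, then $N_j(E)=o(2^jj^{-k})$. If $N_j(E)=O(2^jj^{-p})$ for some $p>k$, then $E$ occurs.*

*Proof.* Write $N_j=N_j(E)$. By (1.3),
$$\Gamma_{d,k}(E)\le\sum_j2^{-j/k}N_j^{1/d}. \tag{5.1}$$
Since $N_j\le C2^j$, this proves (1). It also proves the last assertion of (3).

For $d=1$, equality holds in (5.1), as is seen from measures charging every interval of a given level that meets $E$. If the sum is finite, then $2^{-j}N_j\to0$, so $E$ has measure zero. At most $N_j$ gaps have length at least $2^{-j}$, because their left endpoints lie in distinct intervals of level $j$. So the gap sum is finite.

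Conversely, if $E$ has measure zero, then measuring its $2^{-j}$-neighbourhood gives
$$2^{-j}N_j\le2^{1-j}+\sum_G\min\{|G|,2^{1-j}\}.$$
Multiply by $2^{j(1-1/k)}$ and sum over $j$. This yields $\Gamma_{1,k}(E)\le C+C\sum_G|G|^{1/k}$, which proves (2).

Finally, let $d=k$ and suppose that $E$ occurs. Let $\mu$ give mass $1/N_j$ to one point of $E$ in each interval of level $j$ that meets $E$. If $I$ has level $l\le j$, then $\mu(I)\le2^{j-l}/N_j$. Hence
$$\sum_{I\in\mathscr D_l}r_l\,\mu(I)^\theta\ge2^{-l/k}\big(2^{j-l}/N_j\big)^{-1/k}=(2^{-j}N_j)^{1/k}.$$
Summing over $j/2\le l\le j$ gives $(j/2)(2^{-j}N_j)^{1/k}\le\gamma_{\lceil j/2\rceil}(E)$. The right side tends to zero by Lemma 3.1. ∎

### 5.2 Examples

**Example 5.1.** For $p>0$, let $E=\{0\}\cup\{(\log i)^{-p}:i\ge2\}$. The points with $i>2^{j/2}$ lie in $[0,Cj^{-p}]$. For large $j$, consecutive points with $i\ge2^j$ are less than $2^{-j}$ apart. Hence $N_j(E)\asymp2^jj^{-p}$.

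By Corollary 5.1(3), $E$ is a cone spectrum in dimension four exactly when $p>2$. Likewise, for $p\le2$, no $C^2$ function on a closed surface has all these numbers among its critical values.

The next example shows that the gap condition is insufficient throughout the range $2\le d\le k$.

**Example 5.2.** Let $\Lambda$ be a set of positive integers with infinite complement, and put
$$E_\Lambda=\Big\{\sum_{j\in\Lambda}e_j2^{-j}:e_j\in\{0,1\}\Big\}.$$
Then $N_j(E_\Lambda)=2^{\#(\Lambda\cap[1,j])}$. The uniform measures on the truncated sums show that equality holds in (5.1).

Suppose that a positive sequence $(q_j)$ satisfies $2^{-j}q_j\to0$, and $1\le q_{j+1}/q_j\le2$ for large $j$. Taking for $\Lambda$ the large indices at which $\lfloor\log_2q_j\rfloor$ increases gives $N_j(E_\Lambda)\asymp q_j$.

For $2\le d\le k$, choose $q_j=2^{jd/k}j^{-d}$. Then $E_\Lambda$ has measure zero, and
$$\sum_G|G|^{d/k}\le C\sum_j2^{-jd/k}N_j(E_\Lambda)<\infty.$$
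Nevertheless, $\Gamma_{d,k}(E_\Lambda)=\infty$, because the terms of (5.1) are comparable to $1/j$.

The last example shows that the order of growth of $N_j$ does not determine the answer.

**Example 5.3.** Let $n=4$ and $k=2$, and put $q_j=2^j(j\log j)^{-2}$ for $j\ge2$. The corresponding set $E_\Lambda$ is not a cone spectrum, since $\sum_j1/(j\log j)$ diverges. We construct a cone spectrum $E$ that also has $N_j(E)\asymp q_j$.

For $i\ge4$, let $\ell_i$ be the largest power of two not exceeding $4^{-i}i^{-2}$. Put
$$J_i=[\ell_i,2\ell_i),\qquad E_i=J_i\cap2^{-2^i}\mathbb Z,\qquad E=\{0\}\cup\bigcup_{i\ge4}E_i .$$
The $J_i$ are disjoint dyadic intervals. When $2^{-j}\le\ell_i$, we have $N_j(E_i)=\ell_i2^{\min\{j,2^i\}}$. Therefore
$$N_j(E)=1+\sum_{i:\,\ell_i\ge2^{-j}}\ell_i2^{\min\{j,2^i\}}\asymp q_j,$$
the main terms being those with $2^i\asymp j$.

A dyadic interval that meets $E$ either contains $0$ or lies in some $J_i$. The intervals containing $0$ contribute at most $\sum_j2^{-j/2}$ to (1.2). By (1.3), those inside $J_i$ contribute at most
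$$\mu(J_i)^{1/2}\sum_{j:\,2^{-j}\le\ell_i}2^{-j/2}N_j(E_i)^{1/2}\le C\mu(J_i)^{1/2}\,2^i\ell_i^{1/2}\le C\,\frac{\mu(J_i)^{1/2}}{i}.$$
By the Cauchy–Schwarz inequality, the sum over $i$ is bounded independently of $\mu$. So $E$ is a cone spectrum in dimension four.

## 6 Conclusions

We have determined all spectra of the symmetric TGEiCP in every order $m\ge2$ and dimension $n\ge3$, both for arbitrary admissible cones and for cones of class $C^k$, $k\ge2$. The same condition describes exactly the sets of critical values of $C^k$ functions on a closed manifold. Its necessity comes from an isoperimetric estimate summed over all scales, and its sufficiency from a construction with matching volumes.

Two questions remain. Our realization theorem chooses $\mathcal A$ together with $K$, and it would be useful to know which spectra occur when both tensors are fixed and only the cone varies. It is also natural to ask whether the critical values of vector-valued maps admit a similar description.

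## References

1. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. 117, 279–283 (1993)
2. Bates, S.M., Norton, A.: On sets of critical values in the real line. Duke Math. J. 83, 399–413 (1996)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
4. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
5. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. 170, 507–539 (2018)
6. Ferry, S.: When ε-boundaries are manifolds. Fund. Math. 90, 199–210 (1976)
7. Fu, J.H.G.: Tubular neighborhoods in Euclidean spaces. Duke Math. J. 52, 1025–1046 (1985)
8. Iusem, A., Seeger, A.: On convex cones with infinitely many critical angles. Optimization 56, 115–128 (2007)
9. Kuiper, N.H.: Double normals of convex bodies. Israel J. Math. 2, 71–80 (1964)
10. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. 63, 143–168 (2016). arXiv:1501.02604
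11. Morse, A.P.: The behavior of a function on its critical set. Ann. of Math. 40, 62–70 (1939)
12. Nishijima, M.: Uniform symmetric spectral finiteness of cones definable in o-minimal structures. arXiv:2611.13376 (2026)
13. Quinn, S., Verbitsky, I.E.: A sublinear version of Schur's lemma and elliptic PDE. Anal. PDE 11, 439–466 (2018)
14. Rataj, J., Zajíček, L.: Smallness of the set of critical values of distance functions in two-dimensional Euclidean and Riemannian spaces. Mathematika 66, 297–324 (2020)
15. Seeger, A.: Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. Linear Algebra Appl. 292, 1–14 (1999)
16. Seeger, A., Torki, M.: On eigenvalues induced by a cone constraint. Linear Algebra Appl. 372, 181–206 (2003)
17. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970)
18. Talagrand, M.: Sample boundedness of stochastic processes under increment conditions. Ann. Probab. 18, 1–49 (1990)
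19. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935)
20. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 495–515 (1983)
21. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834. Springer (2004)
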